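\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\re}{Re}
\newcommand{\DR}{D_{\mathrm R}}
\newcommand{\ucov}{\mathrm{ucov}}
\newcommand{\K}{\mathrm K}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\TT}{\mathbb T}
\title{\bfseries\Large Finite-Block Loss of Keyl's Measurement\\ in Covariant Quantum Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We compare Keyl's measurement with the best unitary-covariant measurement
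for testing $n$ copies of $\rho$ against $n$ copies of $\sigma$. The two
states are fixed, faithful, and noncommuting, and all constants depend on
them.

For qubits, Hayashi and Cheng showed that Keyl's measurement loses at most
a factor $O(n^4)$ in any weighted sum of the two errors. We prove that the
largest loss over all weights has exact order $(n/\log n)^{1/6}$. The loss
is bounded at weights $e^{nr}$ with $r$ fixed strictly between the two
Stein thresholds of Keyl's measurement.

The lower bound on the loss holds in every dimension when $\rho$ has simple
spectrum. Under this assumption we determine the optimal covariant type-I
error when the type-II rate exceeds the reverse relative entropy by
$x\in[0,1]$. It has order $(x+\sqrt{\log n/n})^{1/3}$, uniformly in $x$.
Hence the covariant Stein exponent at tolerance $\epsilon$ exceeds the
reverse relative entropy by an amount of exact order $\epsilon^3$.
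\end{abstract}

\section{Introduction}

\subsection{Covariant tests at finite blocklength}

Fix two faithful (full-rank) states $\rho$ and $\sigma$ on $\mathbb C^d$.
A test receives $n$ copies of one of them and has to name it. Its type-I
error $\alpha_n$ is the probability of a wrong answer on
$\rho^{\otimes n}$, and its type-II error $\beta_n$ is that on
$\sigma^{\otimes n}$. Following Hayashi and Cheng~\cite{HC}, we require
the measurement to be unitary covariant and leave the classical decision
free. We ask how much is lost, at a given $n$, by always choosing Keyl's
measurement.

Without a restriction on the measurement, the threshold for the decay
rate of $\beta_n$ is the relative entropy $D(\rho\Vert\sigma)$
\cite{HP,ON}. The optimal type-I error passes from zero to one along a
Gaussian profile, in a window of width $n^{-1/2}$ around this rate
\cite{Li,TH}.

Keyl's measurement~\cite{Keyl} extends the spectrum estimator of Keyl and
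Werner~\cite{KW} to an estimator of the whole state. Its large-deviation
rate is the reverse relative entropy $\DR$. Grootveld, Maloney, Pollack,
and Wu proved that no consistent covariant estimator has a larger
rate~\cite{GMPW}. The same quantity is the Stein exponent against a phase
orbit of alternatives~\cite{HF}, and it is the best unitarily invariant
guarantee for universal tests~\cite{FVK}.

For binary tests, Hayashi and Cheng found that Keyl's measurement has
threshold $\DR(\rho\Vert\sigma)$. Other covariant measurements can exceed
this rate at a fixed tolerance $\alpha_n\le\epsilon$, and the optimal
exponent $B^{\ucov}_\epsilon$ depends on $\epsilon$.

\medskip\noindent\textbf{Two quantitative bounds.}
Their paper limits the advantage over Keyl's measurement in two ways.
For qubits, any covariant test can be replaced by a Keyl test at the cost
of a factor $O(n^4)$ in both errors \cite[Theorem~4.14(ii)]{HC}. If $\rho$
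has $s\ge2$ distinct eigenvalues, then
$B^{\ucov}_\epsilon-\DR(\rho\Vert\sigma)=O(\epsilon^{1/(s-1)})$, with a
constant depending only on $s$ \cite[Theorem~4.6]{HC}. Neither estimate
comes with a matching lower bound. We find the true order of both
quantities for a fixed noncommuting pair, assuming for the second that
$\rho$ has simple spectrum.

\subsection{Main results}

Table~\ref{tab:summary} lists the results. Let $D_n^*$ be the largest
ratio, over all weights $\kappa>0$, between the optimal values of
$\alpha_n+\kappa\beta_n$ for Keyl's measurement and for all covariant
measurements. Our main theorem states that
\[
 D_n^*\asymp(n/\log n)^{1/6}
\]
for every noncommuting faithful qubit pair (Theorem~\ref{thm:factor}).
Thus the factor $n^4$ can be lowered to $(n/\log n)^{1/6}$ and no further.
For the same pairs, the ratio is bounded at $\kappa=e^{nr}$ for each fixed
$r$ with $-\DR(\sigma\Vert\rho)<r<\DR(\rho\Vert\sigma)$. This range
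includes discrimination with equal priors.

\begin{table}[!htbp]
\centering\small
\caption{Bounds for fixed noncommuting faithful states, where $\rho$ has
simple spectrum (automatic for qubits). The symbol $\asymp$ means equality
up to factors depending on $\rho,\sigma$. In the second row $r$ is fixed
in $(-\DR(\sigma\Vert\rho),\DR(\rho\Vert\sigma))$, and the bound also
depends on $r$. In the last row $0\le x\le1$ and $n$ is large.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
Quantity & Ref.~\cite{HC} & This paper &\\
\midrule
Largest loss $D_n^*$, qubits & $O(n^4)$ & $\asymp(n/\log n)^{1/6}$
 & Theorem~\ref{thm:factor}(i)\\
Loss at weight $e^{nr}$, qubits & $O(n^4)$ & $O(1)$
 & Theorem~\ref{thm:factor}(ii)\\
$B^{\ucov}_\epsilon-\DR$, any $d$ & $O(\epsilon^{1/(d-1)})$
 & $\asymp\epsilon^3$ & Corollary~\ref{cor:cubic}\\
Type-I error at rate $\DR+x$, any $d$ & --
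 & $\asymp(x+\sqrt{\log n/n})^{1/3}$ & Theorem~\ref{thm:threshold}\\
\bottomrule
\end{tabular}
\end{table}

The order of the largest loss is reached just above Keyl's threshold, and
the separation there holds in every dimension under the assumptions of
the table. At the rate $\DR(\rho\Vert\sigma)+C\sqrt{\log n/n}$, with $C$
large, the type-I error of every Keyl test tends to one. We construct a
covariant test whose type-I error at the same rate is
$O((\log n/n)^{1/6})$, and we prove that this order is optimal
(Theorem~\ref{thm:threshold}).

The exponents have the following origin. Rotate an outcome by a circle of
phases that fix $\rho$. The average of the log-likelihood ratio over this
circle is essentially at most $n\DR(\rho\Vert\sigma)$. A measurement can
raise the ratio on most of the circle only by lowering it on the rest.
The second derivative of the ratio along the circle is at most $O(n)$.
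A dip of width $\epsilon$ therefore has depth $O(n\epsilon^2)$, and it pays
for a gain of $O(n\epsilon^3)$ elsewhere. The gain is useful once it
exceeds the fluctuations that have polynomially small probability. These
have size $\sqrt{n\log n}$.

\section{Operational setting and notation}

Throughout, $\rho$ and $\sigma$ are faithful states on $\mathbb C^d$ with
$[\rho,\sigma]\ne0$. We work in a basis $e_1,\ldots,e_d$ in which
$\rho=\diag(t)$ and $t_1\ge\cdots\ge t_d$. The diagonal unitaries form the
group $\TT$. Haar measures are normalized, distances in $U(d)$ use the
operator norm, and logarithms are natural. The letters $c,C$ denote
positive constants that depend only on $\rho,\sigma$ and may change from
line to line. ``Large'' means larger than such a constant. We put
$x_+=\max\{x,0\}$ and
\[
 \delta_n=\sqrt{(\log n)/n}.
\]

\subsection{Measurement classes and error quantities}

A POVM $M$ on $(\mathbb C^d)^{\otimes n}$, whose outcomes lie in a standard
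Borel space with a measurable $U(d)$ action, is covariant if
$M(gA)=g^{\otimes n}M(A)(g^\dagger)^{\otimes n}$. A measurable rule $f$
with values in $[0,1]$ gives the probability of accepting $\rho$ at each
outcome. The label $\ucov$ refers to all tests of this form. The label
$\K$ refers to those that use Keyl's measurement. For either class
$\mathcal C$, define
\[
 R_n^{\mathcal C}(\kappa)=\inf(\alpha_n+\kappa\beta_n),\qquad
 \alpha_n^{\mathcal C}(r)=\inf\{\alpha_n:\beta_n\le e^{-nr}\},\qquad
 D_n^*=\sup_{\kappa>0}\frac{R_n^{\K}(\kappa)}{R_n^{\ucov}(\kappa)}.
\]
By the separation argument of \cite[Lemma~J.9]{HC}, $D_n^*$ is also the
least factor within which both errors of every covariant test can be
matched by one Keyl test. The Stein exponent $B_\epsilon^{\ucov}$ is the
limit of $-n^{-1}\log\inf\{\beta_n:\alpha_n\le\epsilon\}$ over covariant
tests. It exists by \cite[Theorem~4.1]{HC}.

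Schur--Weyl duality~\cite{FH} decomposes $X^{\otimes n}$ into irreducible
blocks $\pi_\lambda(X)$ of dimension $d_\lambda$ and multiplicity
$m_\lambda$. Choose a unit vector $v$, called a seed, in each block. The
effects
$d_\lambda|\pi_\lambda(g)v\rangle\langle\pi_\lambda(g)v|\otimes I\,dg$
form a covariant POVM with outcome $(\lambda,g)$ and density
$m_\lambda d_\lambda\langle v,\pi_\lambda(g^\dagger Xg)v\rangle$.
Keyl's measurement uses the highest-weight vectors $v_\lambda$. Its
density is
\begin{equation}\label{eq:keyl}
 p_X^{\K}(\lambda,g)=m_\lambda d_\lambda\prod_{i=1}^d
 \Delta_i(g^\dagger Xg)^{\lambda_i-\lambda_{i+1}},
\end{equation}
where $\Delta_i$ is the leading principal minor of order $i$ and
$\lambda_{d+1}=0$. Recording $g$ in place of Keyl's state estimate does
not change the attainable errors \cite[Appendix~A]{HC}.

\subsection{Information quantities}

For $Y>0$, write $Y=B^\dagger B$ with $B$ upper triangular, and put
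\[
 \widehat Y=\diag(\widehat Y_1,\ldots,\widehat Y_d),\qquad
 \widehat Y_i=|B_{ii}|^2=\Delta_i(Y)/\Delta_{i-1}(Y),\qquad\Delta_0=1.
\]
The reverse relative entropy is
\[
 \DR=\DR(\rho\Vert\sigma)=\sum_it_i\log(t_i/\widehat\sigma_i).
\]
For any state $\tau$, the same formula in an ordered eigenbasis of $\tau$
defines $\DR(\tau\Vert X)$.

\subsection{Outcome densities on the group}

Let $\pi$ be the restriction of $X\mapsto X^{\otimes n}$ to a
$GL(d)$-invariant subspace. A \emph{seed family} for $\pi$ consists of a
probability measure $\nu$ and measurable nonzero operators $S(y)\ge0$ with
$\iint\pi(g)S(y)\pi(g)^\dagger\,d\nu(y)\,dg=I$. Its densities are
\[
 p_X(y,g)=\Tr S(y)\pi(g^\dagger Xg).
\]
As in \cite[Appendix~J.2]{HC}, every covariant POVM arises from a seed
family. Write $M(dy)=S(y)\nu(dy)$ with $\nu$ proportional to $\Tr M$.
Covariance gives $\int f\,dM=\int f(gy)\pi(g)S(y)\pi(g)^\dagger d\nu(y)$
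for each $g$. Averaging over $g$ yields, for every rule,
\begin{equation}\label{eq:lift}
 \alpha_n+\kappa\beta_n\ge\iint\min\{p_\rho,\kappa p_\sigma\}\,d\nu\,dg.
\end{equation}
In the next two lemmas $y$ is fixed and omitted, and $X$ is unitarily
equivalent to $\rho$ or $\sigma$. The constants do not depend on $S(y)$.

\begin{lemma}[Local lower bound on a density]\label{lem:local}
The function $\log p_X$ is $Cn$-Lipschitz on $U(d)$. For each $g$ there is
a real linear functional $\ell$ on anti-Hermitian matrices with
$|\ell(Z)|\le Cn\|Z\|$ and
\[
 \log p_X(e^Zg)\ge\log p_X(g)+\ell(Z)-Cn\|Z\|^2\qquad(\|Z\|\le1).
\]
\end{lemma}

\begin{proof}
For positive matrices, $X_1\le e^aX_2$ implies
$\pi(X_1)\le e^{na}\pi(X_2)$. This gives the Lipschitz bound. Let
$Y=X^{-1/2}[X,Z]X^{-1/2}$, which is Hermitian. The positive definite
matrices $e^{-Z}Xe^Z$ and $X^{1/2}e^YX^{1/2}$ agree to first order in $Z$.
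The first is therefore at least $e^{-C\|Z\|^2}$ times the second, and
\[
 p_X(e^Zg)\ge e^{-Cn\|Z\|^2}p_X(g)\Tr\vartheta e^{Y_n}.
\]
Here $Y_n$ is the restriction of the sum of $n$ copies of $Y$, and
$\vartheta$ is the state proportional to
$\pi(X^{1/2}g)S\pi(X^{1/2}g)^\dagger$. Jensen's inequality gives the claim
with $\ell(Z)=\Tr\vartheta Y_n$.
\end{proof}

\begin{lemma}[Width of a positive excursion]\label{lem:width}
Let $h_\theta=\diag(e^{i\theta},\ldots,e^{id\theta})$ in some orthonormal
basis, and let $F(\theta)=\log p_X(h_\theta g)+a$ with $a\in\mathbb R$.
The fraction $\eta$ of the circle on which $F>0$ satisfies
\[
 \eta\ge c\min\Bigl\{1,\Bigl(\frac1n\int F_+\,\frac{d\theta}{2\pi}
 \Bigr)^{1/3}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\theta_0$ maximize $F$. By Lemma~\ref{lem:local},
$F(\theta_0+\theta)\ge\max F-Cn\theta^2$ for all $\theta$ of one sign with
$|\theta|\le\pi$. (The Lipschitz bound covers $|\theta|>1/d$.) If
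$\eta<1/2$, this forces $\max F\le Cn\eta^2$. Hence
$\int F_+\le Cn\eta^3$.
\end{proof}

\section{Optimal errors above Keyl's threshold}\label{sec:threshold}

\subsection{Error estimates}

The dimension $d\ge2$ is arbitrary in this section.

\begin{theorem}[Type-I error above the reverse relative entropy]
\label{thm:threshold}
Let $\rho,\sigma$ be faithful and noncommuting. For large $n$ and all
$0\le x\le1$,
\begin{equation}\label{eq:thr-lower}
 \alpha_n^{\ucov}(\DR+x)\ge c\,(x+\delta_n)^{1/3}.
\end{equation}
If $\rho$ has simple spectrum, then also
\begin{equation}\label{eq:thr-upper}
 \alpha_n^{\ucov}(\DR+x)\le C\,(x+\delta_n)^{1/3},
\end{equation}
whereas $\alpha_n^{\K}(\DR+C'\delta_n)\to1$ for a suitable constant $C'$.
\end{theorem}

\begin{corollary}[Cubic small-error law]\label{cor:cubic}
For faithful noncommuting $\rho,\sigma$ and all $0<\epsilon<1$,
$B_\epsilon^{\ucov}\le\DR+C\epsilon^3$. If $\rho$ has simple spectrum,
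then also $B_\epsilon^{\ucov}\ge\DR+c\epsilon^3$.
\end{corollary}

\begin{corollary}[Lower bound on the comparison factor]\label{cor:loss}
If $\rho,\sigma$ are faithful and noncommuting and $\rho$ has simple
spectrum, then $D_n^*\ge c(n/\log n)^{1/6}$ for all $n\ge2$.
\end{corollary}

The direct bound modifies the highest-weight seed by an explicit
polynomial. The converse combines Lemma~\ref{lem:width} with a mean-value
inequality along one circle of phases.

\subsection{Direct bound}

In this subsection $\rho$ has simple spectrum, and
$a_0=\min_{i<d}(t_i-t_{i+1})$.

\subsubsection{Concentration of Keyl's law}

For $0<\delta\le a_0/4$, call $\lambda$ \emph{typical} if
$\|\lambda/n-t\|_\infty\le\delta$. A typical label has
$\lambda_i-\lambda_{i+1}\ge na_0/2$ for $i<d$. We use the standard bounds
$\sum_\lambda d_\lambda\le(n+1)^{d^2}$ and
$m_\lambda\le n!/\prod_i\lambda_i!$.

\begin{lemma}[Estimates for Keyl's density]\label{lem:keyl}
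Under $\rho^{\otimes n}$, the label is atypical with probability at most
$(n+1)^{d^2}e^{-2n\delta^2}$. For typical $\lambda$,
\begin{align}
 p_\rho^{\K}(\lambda,g)&\le d_\lambda e^{-c_0n\dist(g,\TT)^2},
 \label{eq:conc}\\
 \bigl|\log(p_\rho^{\K}/p_\sigma^{\K})(\lambda,g)-n\DR\bigr|
 &\le Cn\bigl(\delta+\dist(g,\TT)\bigr),\label{eq:llr}
\end{align}
where $c_0>0$ depends only on $\rho$.
\end{lemma}

\begin{proof}
The label $\lambda$ has probability at most
$m_\lambda d_\lambda\prod_it_i^{\lambda_i}\le
d_\lambda e^{-nD(\lambda/n\Vert t)}$. Pinsker's inequality gives the first
claim.

The vector $e_1\wedge\cdots\wedge e_i$ spans the top eigenspace of
$\Lambda^i\rho$. Thus
$\Delta_i(g^\dagger\rho g)\le\Delta_i(\rho)e^{-c(1-|\Delta_i(g)|^2)}$.
Hadamard's inequality, applied to columns and to rows, bounds
$1-|\Delta_i(g)|^2$ below by both $\sum_{j>i}|g_{ji}|^2$ and
$\sum_{j>i}|g_{ij}|^2$. Hence
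$\sum_{i<d}(1-|\Delta_i(g)|^2)\ge\dist(g,\TT)^2/4$, and \eqref{eq:conc}
follows from \eqref{eq:keyl}. Finally,
$n^{-1}\log(p_\rho^{\K}/p_\sigma^{\K})$ is a fixed smooth function of
$(\lambda/n,g)$ that equals $\DR$ on $\{t\}\times\TT$.
\end{proof}

\subsubsection{A polynomial that is negative outside two short arcs}

Fix a smooth real function $\chi$ on $[0,\infty)$ that vanishes on
$[1,\infty)$ and has $\chi(0)=\chi'(0)=1$. For an integer $k\ge4$, put
\[
 \psi(z)=\frac1k\sum_{l=1}^k\chi(l/k)z^{2l}.
\]

\begin{lemma}[Bounds on the unit circle]\label{lem:poly}
There is a constant $C_0$ with the following property. If
$z^2=e^{i\theta}$ and $C_0/k\le|\theta|\le\pi$, then for all $j\ge0$
\[
 2\re\psi(z)\le-\frac1k-\frac1{k^2\theta^2},\qquad
 |\psi^{(j)}(z)|\le\frac{C(2k)^j}{k|\theta|}.
\]
\end{lemma}

\begin{proof}
Integration by parts gives
$\widetilde\chi(s):=2\int_0^\infty\chi(x)\cos(sx)\,dx=-2s^{-2}+O(|s|^{-3})$.
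Choose $C_0$ so that $\widetilde\chi(s)\le-s^{-2}$ for $|s|\ge C_0$.
Poisson summation for $x\mapsto\chi(|x|)$ gives
\[
 2\re\psi(z)+\frac1k=\sum_{l\in\mathbb Z}
 \widetilde\chi\bigl(k(\theta+2\pi l)\bigr)\le-\frac1{k^2\theta^2}.
\]
The coefficient of $z^{2l}$ in $kz^j\psi^{(j)}(z)$ is $\chi(l/k)$ times a
falling factorial, which is nondecreasing in $l$ and lies in $[0,(2k)^j]$.
These coefficients have supremum and total variation at most $C(2k)^j$.
The partial sums of $z^{2l}$ are bounded by $\pi/|\theta|$, so summation
by parts gives the second bound.
\end{proof}

The term $-1/k$ will produce the gain in the type-II rate. The term
$-1/(k\theta)^2$ will absorb the contribution of the derivatives.

\subsubsection{Modifying the highest-weight seed}

Since $\sigma$ is not diagonal, there is an index $i_0<d$ such that
$f_0=e_1\wedge\cdots\wedge e_{i_0}$ is not an eigenvector of
$\Lambda^{i_0}\sigma$. We can therefore choose a multiple $f_1$ of another
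basis wedge so that
\[
 w(X):=\frac{\langle f_0,\Lambda^{i_0}X\,f_1\rangle}{\Delta_{i_0}(X)}
\]
satisfies $w(\sigma)=1$. For $h\in\TT$ we have $w(h^\dagger\rho h)=0$,
and $h\mapsto w(h^\dagger\sigma h)$ is a nontrivial character. The set
\[
 K=\{h\in\TT:|\arg(w(h^\dagger\sigma h)^2)|\ge C_0/k\}
\]
thus has Haar measure at least $1-C/k$ in $\TT$.

Put $m=k^2$ and $q=1+b\psi$, where $0<b\le1$ is chosen below. Write
$f_0^{m-j}f_1^j$ for the projection of
$f_0^{\otimes(m-j)}\otimes f_1^{\otimes j}$ onto the symmetric tensors.
If $q(z)=\sum_jq_jz^j$, define
\[
 \varphi=\sum_jq_j\,f_0^{m-j}f_1^j,\qquad
 G(X)=\frac{\langle\varphi,(\Lambda^{i_0}X)^{\otimes m}\varphi\rangle}
 {\Delta_{i_0}(X)^m}.
\]
Note that $\langle f_0^{\otimes m},\varphi\rangle=q(0)=1$.

\begin{lemma}[Effect of one modification]\label{lem:G}
There is a constant $b>0$ such that, for large $k$, all $h\in K$, and all
$g\in U(d)$,
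\[
 G(h^\dagger\sigma h)\le1-b/k,\qquad
 G(g^\dagger\rho g)\le\exp\bigl(Ck\dist(g,\TT)^2+Ck^{-6}\bigr).
\]
\end{lemma}

\begin{proof}
Let $X$ be unitarily equivalent to $\rho$ or $\sigma$, and put $w=w(X)$.
The vector $f=f_1-wf_0$ is orthogonal to $f_0$ in the inner product
defined by $\Lambda^{i_0}X$. Let $s\le C$ be the ratio of the norms of $f$
and $f_0$ in this inner product. Taylor's formula gives
$\varphi=\sum_jq^{(j)}(w)f_0^{m-j}f^j/j!$, and the terms are orthogonal.
Since $j!\binom mj\ge(m/2)^j$ for $j\le2k$,
\begin{equation}\label{eq:G}
 G(X)=\sum_{j=0}^{2k}\binom mj^{-1}s^{2j}\frac{|q^{(j)}(w)|^2}{j!^2}
 \le\sum_{j=0}^{2k}\frac{(C/k^2)^j}{j!}|q^{(j)}(w)|^2.
\end{equation}
For $X=h^\dagger\sigma h$ with $w^2=e^{i\theta}$, Lemma~\ref{lem:poly}
bounds the right side by
\[
 1-\frac bk-\frac b{k^2\theta^2}+\frac{Cb^2}{k^2\theta^2}.
\]
A small $b$ gives the first claim.

For $X=g^\dagger\rho g$, we have $|w|\le C\dist(g,\TT)$. If $|w|>1/4$,
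then $|q^{(j)}(w)|\le(2k)^jC^k$, and \eqref{eq:G} gives $G\le e^{Ck}$,
which suffices. Suppose $|w|\le1/4$. On $|z|\le1/2$ we have
$|\psi(z)|\le C|z|^2/k$ and $|\psi'(z)|\le C|z|/k$. The terms $j=0,1$
therefore sum to at most $1+C|w|^2$. Cauchy's estimate gives
$|\psi^{(j)}(w)|\le Cj!\,4^j/k$. For large $k$, the remaining terms sum to
at most $Ck^{-2}\sum_{j=2}^{2k}j!\,(C/k^2)^j\le Ck^{-6}$.
\end{proof}

\begin{proposition}[A covariant test above Keyl's threshold]
\label{prop:direct}
If $k$ is large and $k^{-3}\ge C\delta_n$ with $n\ge2$, some covariant
test has
\[
 \alpha_n\le C/k,\qquad\beta_n\le\exp(-n\DR-cn/k^3).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1. The measurement and the rule.}
Let $\delta=c_1k^{-3}$, with $c_1$ chosen in Step~2, and let
$M=\lfloor na_0/(2k^2)\rfloor$. Realize $\pi_\lambda$ as the
subrepresentation of
$\bigotimes_i(\Lambda^i\mathbb C^d)^{\otimes(\lambda_i-\lambda_{i+1})}$
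generated by
\[
 v_\lambda=\bigotimes_i(e_1\wedge\cdots\wedge e_i)^{\otimes
 (\lambda_i-\lambda_{i+1})}.
\]
Let $\Pi_\lambda$ be the orthogonal projection onto it. For typical
$\lambda$, replace $M$ disjoint groups of factors $f_0^{\otimes m}$ in
$v_\lambda$ by $\varphi$, and call the result $\widetilde v$. Since
$\langle v_\lambda,\widetilde v\rangle=1$, we have
$\|\Pi_\lambda\widetilde v\|\ge1$. Use the normalization of
$\Pi_\lambda\widetilde v$ as the seed. In the other blocks use
$v_\lambda$.

The projection $\Pi_\lambda$ commutes with the action of every positive
matrix. Removing it can only increase a matrix element, so the new density
satisfies
\begin{equation}\label{eq:product}
 p_X(\lambda,g)\le p_X^{\K}(\lambda,g)\,G(g^\dagger Xg)^M
 \qquad(\lambda\text{ typical}).
\end{equation}
Accept $\rho$ exactly when $\lambda$ is typical and $\dist(g,K)\le\delta$.

\textbf{Step 2. The type-II error.}
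For an accepted outcome choose $h\in K$ within distance $\delta$ of $g$.
Lemma~\ref{lem:local}, followed by \eqref{eq:product} and
Lemmas~\ref{lem:keyl} and~\ref{lem:G}, gives
\[
 p_\sigma(\lambda,g)\le e^{Cn\delta}p_\sigma(\lambda,h)
 \le d_\lambda\exp(-n\DR+Cn\delta-bM/k).
\]
We have $bM/k\ge cn/k^3$. Fix $c_1$ so small that $Cn\delta$ is at most
half of this bound. The factor $\sum_\lambda d_\lambda$ is absorbed
because $n/k^3\ge C\sqrt{n\log n}$.

\textbf{Step 3. The type-I error.}
For typical $\lambda$, the same estimates give
\[
 p_\rho(\lambda,g)\le d_\lambda
 \exp\bigl(-(c_0-C/k)\,n\dist(g,\TT)^2+Cnk^{-8}\bigr).
\]
If $\dist(g,\TT)>\delta$ and $k$ is large, this is at most
$d_\lambda e^{-c_0n\delta^2/4}$. The law of $\lambda$ does not depend on
the seeds. Hence, except with probability
$2(n+1)^{d^2}e^{-cn\delta^2}\le1/n\le1/k$, the label is typical and
$\dist(g,\TT)\le\delta$. If $g$ is within $\delta$ of $h_0\in\TT$, then
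$hg$ is accepted whenever $hh_0\in K$. The density $p_\rho$ is invariant
under $g\mapsto hg$ for $h\in\TT$. Averaging over $h$ bounds the remaining
rejection probability by $C/k$.
\end{proof}

\subsection{Converse bound}

The spectrum of $\rho$ may now be degenerate.
Section~\ref{sec:qubit} needs the converse inside a single qubit block, so
we treat two cases together:
\begin{itemize}
\item[(a)] $\pi(X)=X^{\otimes n}$ and $\varpi=t$;
\item[(b)] $d=2$, $\pi(X)=\Sym^n(X)$, and $\varpi=(1,0)$.
\end{itemize}
Put $D_\varpi(Y)=\sum_i\varpi_i\log(t_i/\widehat Y_i)$. In case (a),
$D_\varpi(\sigma)=\DR$.

\begin{proposition}[Converse for the weighted error]\label{prop:converse}
In both cases, for large $n$, every seed family, and
$-c\delta_n\le x\le1$,
\[
 \iint\min\{p_\rho,\,e^{n(D_\varpi(\sigma)+x)}p_\sigma\}\,d\nu\,dg
 \ge c\,(x_++\delta_n)^{1/3}\Tr\pi(\rho).
\]
\end{proposition}

Phase averaging also underlies the converses in \cite{GMPW,HF,HC}. Here we
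average the logarithm of the density, to which Lemma~\ref{lem:width}
applies.

\begin{proof}
Let $P$ be the probability measure with density $p_\rho/\Tr\pi(\rho)$.
It is invariant under $g\mapsto h_\theta g$, where
$h_\theta=\diag(e^{i\theta},\ldots,e^{id\theta})\in\TT$. Put
$\kappa=e^{n(D_\varpi(\sigma)+x)}$. For $Y$ unitarily equivalent to
$\sigma$, let $F_Y=\log(\kappa p_Y/p_\rho)$. The integral to be bounded is
at least $P\{F_\sigma>0\}\Tr\pi(\rho)$.

\textbf{Step 1. A mean-value inequality.}
Write $Y=B^\dagger B$ with $B$ upper triangular, and let $B(\zeta)$ have
entries $\zeta^{j-i}B_{ij}$ for $j\ge i$. This is a polynomial in $\zeta$,
so $\log\|\pi(B(\zeta)g)S(y)^{1/2}\|_2^2$ is subharmonic. Moreover,
$B(e^{i\theta})=h_\theta^\dagger Bh_\theta$ and
$B(0)^\dagger B(0)=\widehat Y$. Therefore
\begin{equation}\label{eq:mean}
 \int\log p_Y(y,h_\theta g)\,\frac{d\theta}{2\pi}
 \ge\log p_{\widehat Y}(y,g).
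\end{equation}

The operators $\pi(\rho)$ and $\pi(\widehat Y)$ commute. Let $\Pi$ be the
spectral projection on which $\log\pi(\rho)-\log\pi(\widehat Y)$ exceeds
$a=nD_\varpi(Y)+C_1\sqrt n$. For a suitable $C_1$, uniform in $Y$, we have
$\Tr\pi(\rho)\Pi\le\frac18\Tr\pi(\rho)$. In case (a) this is Chebyshev's
inequality. In case (b) the $j$th eigenvalue is $nD_\varpi(Y)+O(j)$, and
its weight is proportional to $(t_2/t_1)^j$ with $t_2<t_1$.

Trace the inequality $\pi(\rho)\le e^a\pi(\widehat Y)+\pi(\rho)\Pi$
against the effect of the event
$\mathcal E=\{8e^ap_{\widehat Y}<p_\rho\}$. This gives
$P(\mathcal E)\le P(\mathcal E)/8+1/8$. With \eqref{eq:mean}, we conclude
that
\begin{equation}\label{eq:orbit}
 \int F_Y(y,h_\theta g)\,\frac{d\theta}{2\pi}
 \ge n\bigl(D_\varpi(\sigma)-D_\varpi(Y)+x\bigr)-C\sqrt n
\end{equation}
with $P$-probability at least $1/2$.

\textbf{Step 2. The range $\delta_n\le x\le1$.}
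Take $Y=\sigma$. For large $n$, the right side of \eqref{eq:orbit} is at
least $nx/2$. Lemma~\ref{lem:width} and invariance of $P$ give
$P\{F_\sigma>0\}\ge cx^{1/3}$. The integral is nondecreasing in $x$, so it
remains to treat one value $x=-c\delta_n$.

\textbf{Step 3. Rotating the alternative.}
Let $\sigma=B^\dagger B$, and put $Y=V^\dagger\sigma V$ with $V=e^{sZ}$
and $Z$ anti-Hermitian. Triangularity gives
$\Delta_i(B^\dagger AB)=\Delta_i(A)\Delta_i(\sigma)$ for every $A$. Hence
the derivative of $\log\widehat Y_i$ at $s=0$ is $2\re(BZB^{-1})_{ii}$,
and that of $D_\varpi(Y)$ is $-2\re\Tr B^{-1}\diag(\varpi)BZ$.
If this vanished for every $Z$, the triangular matrix
$B^{-1}\diag(\varpi)B$ would be Hermitian, and so equal to
$\diag(\varpi)$. Then $\sigma$ would commute with $\diag(\varpi)$ and
with $\rho$. We can therefore fix $Z$ and $c_1>0$ with
\[
 D_\varpi(Y)\le D_\varpi(\sigma)-4c_1s\qquad\text{for small }s>0.
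\]

Take $s=c_2\delta_n$, with $c_2$ chosen in Step~4, and $x=-c_1s$. For
large $n$, the right side of \eqref{eq:orbit} is at least $2c_1ns$.
Since $p_Y(y,g)=p_\sigma(y,Vg)$, Lemma~\ref{lem:local} gives
\[
 F_Y\le(F_\sigma)_++Cns\,\mathbf 1\{F_Y>0\}.
\]
Consequently one of the following holds with $P$-probability at least
$1/4$. Either the circle mean of $(F_\sigma)_+$ is at least $c_1ns$, or
$F_Y>0$ on a fraction at least $c_1/C$ of the circle. In the first case,
Lemma~\ref{lem:width} gives $P\{F_\sigma>0\}\ge cs^{1/3}$, as required.

\textbf{Step 4. Change of measure.}
In the second case, $\mathcal E'=\{F_Y>0\}$ has $P(\mathcal E')\ge c$.
Put $\rho'=V^\dagger\rho V$. Substituting $Vg$ for $g$ and using the
Cauchy--Schwarz inequality, we obtain
\[
 \iint\min\{p_\rho,\kappa p_\sigma\}
 =\iint\min\{p_{\rho'},\kappa p_Y\}
 \ge\iint_{\mathcal E'}\min\{p_{\rho'},p_\rho\}
 \ge\frac{\bigl(P(\mathcal E')\Tr\pi(\rho)\bigr)^2}
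 {\iint(p_\rho+p_\rho^2/p_{\rho'})}.
\]
Let $\rho''=\rho(\rho')^{-1}\rho$. The Cauchy--Schwarz inequality for the
Hilbert--Schmidt product gives $p_\rho^2\le p_{\rho'}p_{\rho''}$. The
matrices $\rho''$ and $V\rho V^\dagger$ agree to first order in $s$, so
$\rho''\le e^{Cs^2}V\rho V^\dagger$. The denominator is thus at most
$2e^{Cns^2}\Tr\pi(\rho)$. The resulting lower bound is
$cn^{-Cc_2^2}\Tr\pi(\rho)$, with $C$ independent of $c_2$. Choose $c_2$ so
that $Cc_2^2\le1/7$. Since $n^{-1/7}\ge\delta_n^{1/3}$ for large $n$, the
proof is complete.
\end{proof}

\begin{proof}[Completion of the proofs of Theorem~\ref{thm:threshold} and
Corollaries~\ref{cor:cubic} and~\ref{cor:loss}]
Suppose that $\beta_n\le e^{-n(\DR+x)}$. Apply \eqref{eq:lift} and
Proposition~\ref{prop:converse}(a) at $x-(\log n)/n$. This gives
$\alpha_n+1/n\ge c(x+\delta_n)^{1/3}$ and proves \eqref{eq:thr-lower}.
For \eqref{eq:thr-upper}, apply Proposition~\ref{prop:direct} with
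$k=\lfloor c(x+\delta_n)^{-1/3}\rfloor$ and a small $c$. If this $k$ is
not large, then $x+\delta_n$ is bounded below, and the rule that always
rejects suffices.

Next apply Lemma~\ref{lem:keyl} with $\delta$ a large multiple of
$\delta_n$. For some constant $C_1$, the weight
$\kappa_n=e^{n(\DR+C_1\delta_n)}$ satisfies
$p_\rho^{\K}\le\kappa_np_\sigma^{\K}$ with null probability tending to
one. Hence $R_n^{\K}(\kappa_n)\to1$. For either class,
\[
 R_n^{\mathcal C}(\kappa_n)\le
 \alpha_n^{\mathcal C}(\DR+2C_1\delta_n)+e^{-C_1n\delta_n}.
\]
For Keyl's measurement this gives the last claim of the theorem. For the
covariant class it gives $R_n^{\ucov}(\kappa_n)\le C\delta_n^{1/3}$.
Since $D_n^*\ge1$ for all $n$, Corollary~\ref{cor:loss} follows.

Finally, fix $x$ and let $n\to\infty$. By \eqref{eq:thr-lower},
$\min\{1,B_\epsilon^{\ucov}-\DR\}\le C\epsilon^3$. The minimum can be
removed because $B_\epsilon^{\ucov}\le D(\rho\Vert\sigma)$ \cite{ON}.
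Equation~\eqref{eq:thr-upper} at $x=c\epsilon^3$ gives the other bound in
Corollary~\ref{cor:cubic}.
\end{proof}

\section{The optimal comparison factor for qubits}\label{sec:qubit}

\subsection{Exact order of the loss}

\begin{theorem}[Finite-block loss of Keyl's measurement]\label{thm:factor}
Let $\rho,\sigma$ be faithful noncommuting qubit states.

\noindent\textbf{(i) All weights.} For every $n\ge2$,
\[
 c\,(n/\log n)^{1/6}\le D_n^*\le C\,(n/\log n)^{1/6}.
\]

\noindent\textbf{(ii) Weights between the thresholds.} For each $r$ with
$-\DR(\sigma\Vert\rho)<r<\DR(\rho\Vert\sigma)$, there is a constant
$C_r$, depending also on $r$, such that
$R_n^{\K}(e^{nr})\le C_rR_n^{\ucov}(e^{nr})$ for all $n$.
\end{theorem}

Hayashi and Cheng use spherical isoperimetry to find one rotation at
which both densities are large, and they integrate over a small ball
around it \cite[Appendix~J]{HC}. We keep their idea of comparing the areas
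of two sets through their mutual distances. To reach the correct order,
we apply it to an average with respect to harmonic measure. This produces
many well-separated rotations.

\subsection{Reduction to one Schur block}

For a unit vector $v\in\Sym^N(\mathbb C^2)$, put
$p_X(g)=\langle v,\Sym^N(g^\dagger Xg)v\rangle$ and
\[
 \Gamma_v(\kappa)=(N+1)\int\min\{p_\rho(g),\kappa p_\sigma(g)\}\,dg.
\]
The integral has the same value over $U(2)$ and over $SU(2)$. Write
$\Gamma_{\coh}$ for the value at $v=e_1^{\otimes N}$. By
\cite[Proposition~J.1]{HC},
\begin{equation}\label{eq:blocks}
 R_n^{\ucov}(\kappa)=\sum_{0\le j\le n/2}m_{n,j}(\det\rho)^j
 \min_{v}\Gamma_v\bigl(\kappa(\det\sigma/\det\rho)^j\bigr),
\end{equation}
where the $j$th term has $N=n-2j$ and $m_{n,j}=\binom nj-\binom n{j-1}$.
The same sum with $\Gamma_{\coh}$ equals $R_n^{\K}(\kappa)$.

Fix $N\ge1$ and a weight $\kappa$ for the block. Identify qubit rays with
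points of the unit sphere $S^2$, with angular distance $\dist$ and
normalized area $\omega$. The top eigenrays $u_\rho,u_\sigma$ are at a
distance $\phi_0\in(0,\pi)$. Let
\[
 T=\max_u\min\{\langle u,\rho u\rangle^N,\kappa\langle u,\sigma u\rangle^N\}.
\]
Choose a maximizer $u$ on the shortest arc from $u_\rho$ to $u_\sigma$.
This is possible because, for any point, some point of the arc is at least
as close to both ends. Put
\[
 \phi_1=\dist(u,u_\rho),\qquad\phi_2=\dist(u,u_\sigma),\qquad
 \xi=\sqrt N\min\{\phi_1,\phi_2\}.
\]

\begin{proposition}[Comparison in one block]\label{prop:block}
For large $N$, every $\kappa>0$, and every unit seed $v$,
\[
 \frac{\Gamma_{\coh}(\kappa)}{\Gamma_v(\kappa)}\le
 \begin{cases}
 C(N/\log N)^{1/6},&\xi\le(\log N)^{1/4},\\
 C\bigl(1+N^{1/6}\xi^{-2/3}\bigr),&\xi>(\log N)^{1/4}.
 \end{cases}
\]
\end{proposition}

Exchanging the states and inverting $\kappa$ preserves this ratio. We
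therefore assume $\phi_1\le\phi_2$ in its proof. Moving $u$ along the arc
cannot increase the minimum, so
\begin{equation}\label{eq:balance}
 T=\langle u,\rho u\rangle^N\le\kappa\langle u,\sigma u\rangle^N,
 \qquad\text{with equality if }\phi_1>0.
\end{equation}

\begin{lemma}[Cost of the coherent seed]\label{lem:coh}
If $\phi_1>0$, then $\Gamma_{\coh}(\kappa)\le CT/\xi$.
\end{lemma}

\begin{proof}
Choose coordinates with $u=(0,0,1)$, $u_\rho=(-\sin\phi_1,0,\cos\phi_1)$,
and $u_\sigma=(\sin\phi_2,0,\cos\phi_2)$. In passing from $u$ to
$z\in S^2$, the two expectations decrease by fixed positive multiples of
\[
 y_1=(1-z_3)\cos\phi_1+z_1\sin\phi_1,\qquad
 y_2=(1-z_3)\cos\phi_2-z_1\sin\phi_2.
\]
Let $y=\max\{y_1,y_2\}$. The identity
$y_1\sin\phi_2+y_2\sin\phi_1=(1-z_3)\sin\phi_0$ gives $y\ge c(1-z_3)$.
Also $y\ge|z_1|\sin\phi_1-(1-z_3)$, because $\sin\phi_2\ge\sin\phi_1$.
Thus $y\ge c(1-z_3+\phi_1|z_1|)$, and \eqref{eq:balance} gives
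\[
 \Gamma_{\coh}\le(N+1)T\int e^{-cN(1-z_3+\phi_1|z_1|)}\,d\omega(z)
 \le\frac{CT}{\sqrt N\phi_1}.\qedhere
\]
\end{proof}

\subsection{Spherical estimates}

Put $H(\gamma)=-\log\cos^2(\gamma/2)$, so that
$|\langle z,z'\rangle|^2=e^{-H(\dist(z,z'))}$. The function $H$ is convex,
with $H(0)=0$, $H'(\gamma)=\tan(\gamma/2)$, and $H(\gamma)\ge\gamma^2/4$.
For an open set $U$, let $\rad U$ be the radius of a cap of the same area.
Then $1-\omega(U)=e^{-H(\rad U)}$.

For a unit seed $v$, let $Q(z)=|\langle v,z^{\otimes N}\rangle|^2\le1$.
The measure $d\mu=(N+1)Q\,d\omega$ is a probability measure. In a
stereographic coordinate $\zeta$, $Q$ is the squared modulus of a
polynomial divided by $(1+|\zeta|^2)^N$. Hence $\Delta_{S^2}\log Q=-N$
away from the zeros. The next two lemmas are proved in
Appendix~\ref{app:sphere}.

\begin{lemma}[Area comparisons]\label{lem:area}
Let $U,U'\subset S^2$ be nonempty open sets.

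\noindent\textbf{(i)} Suppose $\Theta$ is continuous on $\overline U$,
zero on $\partial U$, and smooth and positive on $U$ with
$\Delta_{S^2}\Theta=-1$. Then
\[
 \Theta\le H(\rad U),\qquad
 (N+1)\int_Ue^{N\Theta}\,d\omega\le e^{NH(\rad U)}.
\]

\noindent\textbf{(ii)} If $\dist(z,z')<\gamma<\pi$ for all $z\in U$ and
$z'\in U'$, then $\rad U+\rad U'\le\gamma$.
\end{lemma}

For a nonempty compact set $A\subset S^2$, let $A^\gamma$ be the union of
the circles of radius $\gamma$ with centers in $A$. This set is compact.

\begin{lemma}[Domains bounded by circles]\label{lem:harm}
Let $c\le\gamma\le\phi_0$, and let $\Omega$ be a component of
$S^2\setminus A^\gamma$. There is a function $\Theta$ on
$\overline\Omega$ as in Lemma~\ref{lem:area}(i). Let $\mathsf h_z$ be the
harmonic measure of $\Omega$ at $z\in\Omega$.

\noindent\textbf{(i)} If $f$ is continuous and $\log Q\le f$ on
$\partial\Omega$, then $\log Q(z)\le N\Theta(z)+\int f\,d\mathsf h_z$.

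\noindent\textbf{(ii)} If $\Theta(z)\ge c$, every ball of radius $s$
centered on $\partial\Omega$ has $\mathsf h_z$-measure at most $Cs$.
\end{lemma}

\subsection{Converse for every seed}

\begin{proposition}[Cost of an arbitrary seed]\label{prop:seed}
If $N$ is large and $\xi>(\log N)^{1/4}$, every unit seed satisfies
\[
 \Gamma_v(\kappa)\ge cT\min\{\xi^{-1},(\xi\sqrt N)^{-1/3}\}.
\]
\end{proposition}

\begin{proof}
Let $u_1$ and $u_2$ be the rays of $\rho u$ and $\sigma u$, and put
$\gamma_i=\dist(u_i,u)$. They lie on the arc on opposite sides of $u$.
For instance,
$\gamma_1=\phi_1-2\arctan((t_2/t_1)\tan(\phi_1/2))$. Hence
\[
 c\phi_1\le\gamma_1\le\phi_1,\qquad\gamma_2\ge c,\qquad
 \gamma:=\dist(u_1,u_2)=\gamma_1+\gamma_2\le\phi_0,
\]
and $N\gamma_1^2\ge1$ for large $N$. The Cauchy--Schwarz inequality gives
\[
 \rho\ge\frac{|\rho u\rangle\langle\rho u|}{\langle u,\rho u\rangle}
 =\langle u,\rho u\rangle e^{H(\gamma_1)}|u_1\rangle\langle u_1|,
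\]
and likewise for $\sigma$. Put $F_1=\log(p_\rho/T)$ and
$F_2=\log(\kappa p_\sigma/T)$. By \eqref{eq:balance},
\begin{equation}\label{eq:pure}
 F_i(g)\ge\log Q(g^\dagger u_i)+NH(\gamma_i),\qquad i=1,2.
\end{equation}
Our goal is the bound
\begin{equation}\label{eq:goal}
 \mathcal I:=(N+1)\int e^{\min\{F_1,F_2\}}\,dg
 \ge c\min\{(\sqrt N\gamma_1)^{-1},(N\gamma_1)^{-1/3}\}.
\end{equation}
Define a continuous excess function and a level by
\[
 E(z)=\bigl(\log Q(z)+NH(\gamma_2)\bigr)_+,\qquad
 q_*=e^{-NH(\gamma_1)-L}.
\]
The large constant $L$ is fixed by Steps~1 and~3, where the other
constants do not depend on it. On any domain from Lemma~\ref{lem:harm},
\begin{equation}\label{eq:green}
 \log Q(z)\le N\Theta(z)-NH(\gamma_2)+\int E\,d\mathsf h_z.
\end{equation}

\textbf{Step 1. Seeds that are spread out.}
Let $J(z)$ be the mean of $E$ over the circle of radius $\gamma$ about
$z$. Let $h_\theta$ be a circle group as in Lemma~\ref{lem:width} that
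fixes the ray $u_1$. If $g^\dagger u_1=z$, then
$(h_\theta g)^\dagger u_2$ runs uniformly over this circle. When
$J(z)>N\gamma_1$, Lemma~\ref{lem:width} and \eqref{eq:pure} give
$F_2(h_\theta g)>0$ for a fraction at least $c\gamma_1^{1/3}$ of the
angles. At these angles the integrand of $\mathcal I$ is at least $Q(z)$.
Hence
\[
 \mathcal I\ge c\gamma_1^{1/3}\mu\{J>N\gamma_1\}.
\]
Since $\gamma_1\ge1/(N\gamma_1)$, we may assume that
$\mu\{J>N\gamma_1\}\le1/4$.

We next bound the area of
$\mathcal G=\{Q>N^{-2},\ J\le N\gamma_1\}$. Let $z,z'\in\mathcal G$ be at
distance $s$, where $s$ is below a small constant. Apply \eqref{eq:green}
with $A=\{z,z'\}$ to the intersection $\Omega$ of the two open caps of
radius $\gamma$. This lens omits a crescent of area at least $cs$ from
either cap. Lemma~\ref{lem:area}(i) gives $\Theta\le H(\gamma)-cs$. On
each of the two boundary arcs, $\mathsf h_z$ is at most the harmonic
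measure of the corresponding cap, which is at most $C$ times uniform
measure. Since $H(\gamma)-H(\gamma_2)\le C\gamma_1$,
\[
 -2\log N\le CN\gamma_1-cNs+C\bigl(J(z)+J(z')\bigr)\le CN\gamma_1-cNs.
\]
As $N\gamma_1\ge\sqrt N$, this forces $s\le C\gamma_1$. Covering the
sphere by boundedly many small sets gives
$\omega(\mathcal G)\le C\gamma_1^2$. Thus, for large $L$,
\[
 \mu(\mathcal G\cap\{Q\le q_*\})
 \le CN\gamma_1^2e^{-N\gamma_1^2/4-L}\le Ce^{-L}\le1/8.
\]
Also $\mu\{Q\le N^{-2}\}\le1/8$. We conclude that
\begin{equation}\label{eq:mass}
 \mu(\mathcal V)\ge1/2,\qquad
 \mathcal V:=\{Q>\max\{q_*,N^{-2}\}\}.
\end{equation}

\textbf{Step 2. The contribution of one rotation.}
Suppose $g\in SU(2)$ has $F_1(g)\ge-L$ and $F_2(g)\ge y>0$. Let
$\ell_1,\ell_2$ be the functionals of Lemma~\ref{lem:local} for the two
states at $g$. Consider the ball $\|Z\|\le c'N^{-1/2}$ in the
three-dimensional Lie algebra, where $c'$ is any small constant. The slab
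$|\ell_2(Z)|\le y$ occupies a fraction at least $c\min\{1,y/\sqrt N\}$ of
it. By symmetry, $\ell_1(Z)\ge0$ on at least half of this part. There
$F_1(e^Zg)\ge-L-C$ and $F_2(e^Zg)\ge-C$. The ball therefore contributes
at least
\begin{equation}\label{eq:ball}
 cN^{-1/2}\min\{1,y/\sqrt N\}
\end{equation}
to $\mathcal I$.

From now on let $A=\{Q\ge q_*\}$ and
$E_*=\max_{A^\gamma}E\le NH(\gamma_2)$. Rotations act transitively on
ordered pairs at distance $\gamma$. For each $z\in A^\gamma$ with
$E(z)>0$, we can thus choose $g_z\in SU(2)$ with $g_z^\dagger u_1\in A$
and $g_z^\dagger u_2=z$. By \eqref{eq:pure},
\begin{equation}\label{eq:gz}
 F_1(g_z)\ge-L,\qquad F_2(g_z)\ge E(z).
\end{equation}
Suppose $E_*\ge\sqrt N$, and take $z$ with $E(z)=E_*$. Multiply $g_z$ on
the left by the rotations that fix $\rho$. Along this circle $F_1$ is
constant. By Lemma~\ref{lem:local}, $F_2\ge E_*/2$ on an arc of length
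$c\sqrt{E_*/N}$. The arc contains the centers of $c\sqrt{E_*}$ disjoint
balls, so \eqref{eq:ball} gives
\begin{equation}\label{eq:deep}
 \mathcal I\ge c\sqrt{E_*/N}\qquad\text{if }E_*\ge\sqrt N.
\end{equation}
This proves \eqref{eq:goal} if $E_*>NH(\gamma_2)/2$. We may therefore
assume that $E_*\le NH(\gamma_2)/2$.

\textbf{Step 3. The mean excess on a boundary.}
Now $Q\le e^{-NH(\gamma_2)/2}<N^{-2}$ on $A^\gamma$. Every
$z\in\mathcal V$ thus lies in a component of $S^2\setminus A^\gamma$. For
that component, \eqref{eq:green} gives
\begin{equation}\label{eq:interior}
 \Theta(z)\ge H(\gamma_2)/2-2N^{-1}\log N\ge H(\gamma_2)/4.
\end{equation}
By Lemma~\ref{lem:area}(i), each component that meets $\mathcal V$ has
area at least $c$. There are boundedly many of them. By \eqref{eq:mass},
one component $\Omega$ has $\mu(\mathcal V\cap\Omega)\ge c_1$, where
$c_1>0$ does not depend on $L$.

Let $U$ be the union of the components of $\{Q>q_*\}$ that meet $\Omega$.
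If $U_0$ is one of them, the distance on the connected set
$U_0\times\Omega$ takes the value zero and never equals $\gamma$. It is
therefore always less than $\gamma$, and Lemma~\ref{lem:area}(ii) gives
\begin{equation}\label{eq:radii}
 \rad U+\rad\Omega\le\gamma_1+\gamma_2.
\end{equation}
Apply Lemma~\ref{lem:area}(i) to the function $N^{-1}\log(Q/q_*)$ on $U$.
It gives $c_1\le\mu(U)\le q_*e^{NH(\rad U)}$, that is,
\[
 H(\rad U)\ge H(\gamma_1)+(L+\log c_1)/N.
\]
Since $H'(s)\le Cs$ on $[0,\phi_0]$, we get
$(\rad U)^2\ge\gamma_1^2+c(L+\log c_1)/N$. Concavity of the square root
and $N\gamma_1^2\ge1$ then give
\[
 \rad U\ge\gamma_1+\frac{L'}{N\gamma_1},\qquad
 L':=\sqrt{1+c(L+\log c_1)}-1.
\]
By \eqref{eq:radii} and convexity of $H$, it follows that
$NH(\rad\Omega)\le NH(\gamma_2)-cL'/\gamma_1$.

Let $\overline E$ be the supremum of $\int E\,d\mathsf h_z$ over
$z\in\mathcal V\cap\Omega$. Exponentiate \eqref{eq:green}, integrate over
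$\mathcal V\cap\Omega$, and use Lemma~\ref{lem:area}(i) on $\Omega$:
\[
 c_1\le e^{\overline E-NH(\gamma_2)}(N+1)\int_\Omega e^{N\Theta}\,d\omega
 \le e^{\overline E-cL'/\gamma_1}.
\]
Since $\gamma_1\le\pi$, a large $L$ makes $\overline E>1/\gamma_1$. Fix
$z_0\in\mathcal V\cap\Omega$ with
$\int E\,d\mathsf h_{z_0}\ge1/\gamma_1$.

\textbf{Step 4. Summing over separated rotations.}
Choose $z_1$ to maximize $E$ on $\partial\Omega\subset A^\gamma$. Remove
the open ball of radius $N^{-1/2}$ about $z_1$, and repeat on the
remainder until it is empty. By \eqref{eq:interior} and
Lemma~\ref{lem:harm}(ii), the selected points satisfy
\[
 1/\gamma_1\le\int E\,d\mathsf h_{z_0}\le CN^{-1/2}\sum_{i\ge1}E(z_i).
\]
Discard those with $E(z_i)=0$. The points $g_{z_i}^\dagger u_2=z_i$ are
$N^{-1/2}$-separated, so the balls of Step~2 about the rotations $g_{z_i}$
are disjoint for small $c'$. Equations \eqref{eq:ball} and \eqref{eq:gz}
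give
\[
 \mathcal I\ge cN^{-1/2}\sum_i\frac{E(z_i)}{\max\{E_*,\sqrt N\}}
 \ge\frac c{\gamma_1\max\{E_*,\sqrt N\}}.
\]
If $E_*\le\sqrt N$, this proves \eqref{eq:goal}. Otherwise multiply it by
the square of \eqref{eq:deep}. The result is
$\mathcal I^3\ge c/(N\gamma_1)$, which again proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
The second case follows from Lemma~\ref{lem:coh} and
Proposition~\ref{prop:seed}. In the first case,
$\phi_1\le\delta_N(\log N)^{-1/4}$. By \eqref{eq:balance},
\[
 N^{-1}\log\kappa\ge\log(t_1/\sigma_{11})-C\phi_1.
\]
Apply Proposition~\ref{prop:converse}(b) to
$S=(N+1)|v\rangle\langle v|$, and use monotonicity in $\kappa$. For large
$N$ this gives
$\Gamma_v\ge c\delta_N^{1/3}\Tr\Sym^N(\rho)\ge
c\delta_N^{1/3}\Gamma_{\coh}$.
\end{proof}

\subsection{Summing over the blocks}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:factor}]
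\textbf{(i)} A qubit state that does not commute with $\sigma$ has simple
spectrum, so Corollary~\ref{cor:loss} gives the lower bound. Both cases of
Proposition~\ref{prop:block} are bounded by $C(N/\log N)^{1/6}$. For
bounded $N$ the ratio is bounded, because $c^N\le p_X\le1$ for every seed.
Summing in \eqref{eq:blocks} gives the upper bound.

\textbf{(ii)} Let $\tau(s,u)$ be the state with eigenvalue $s\in[1/2,1]$
on the ray $u$. Then
\[
 \DR(\tau(s,u)\Vert X)=s\log s+(1-s)\log(1-s)
 -(2s-1)\log\langle u,Xu\rangle-(1-s)\log\det X.
\]
The function
$\Psi(\tau)=\max\{\DR(\tau\Vert\rho),\DR(\tau\Vert\sigma)-r\}$ is
continuous. By \eqref{eq:keyl} and Stirling's formula,
\[
 \min\{p_\rho^{\K},e^{nr}p_\sigma^{\K}\}
 =\exp\bigl(-n\Psi(\tau(1-j/n,ge_1))+O(\log(n+1))\bigr)
\]
uniformly in the block $j$ and the rotation $g$. Thus
$R_n^{\K}(e^{nr})\ge e^{-n\min\Psi-o(n)}$. Block $j$ contributes at most
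$e^{-n\Psi(\tau_j)+o(n)}$, where $\tau_j=\tau(1-j/n,u)$ and $u$ is the
maximizer chosen for that block (any ray if $N=0$).

Let $\mathcal S$ be the compact set of all states $\tau(s,u_\rho)$ and
$\tau(s,u_\sigma)$. We claim that it contains no minimizer of $\Psi$.
At $I/2$, take $u$ with Bloch vector perpendicular to both axes. The
derivative in $s$ of $\DR(\tau(s,u)\Vert X)$ is then
$\log(4\det X)<0$ for both states. At $\tau(s,u_\rho)$ with $s>1/2$, turn
the ray toward $u_\sigma$ by a small angle $\eta$. This lowers
$\DR(\cdot\Vert\sigma)$ by a positive multiple of $\eta$ and raises
$\DR(\cdot\Vert\rho)$ by $O(\eta^2)$. If $s=t_1$, it lowers $\Psi$,
because $\DR(\rho\Vert\sigma)-r>0$. If $s\ne t_1$, also move $s$ toward
$t_1$ by $\eta^{3/2}$. Then both divergences decrease. The states
$\tau(s,u_\sigma)$ are treated symmetrically, using
$\DR(\sigma\Vert\rho)>-r$. This proves the claim.

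For large $n$, the blocks with $\tau_j$ in a small fixed neighborhood of
$\mathcal S$ therefore contribute at most half of $R_n^{\K}(e^{nr})$.
Every other block has $N\ge c_rn$ and $\xi\ge c_r\sqrt N$, so its ratio in
Proposition~\ref{prop:block} is bounded. This proves (ii) beyond a
blocklength that depends on $r$. Part~(i) and the bound for bounded $N$
cover the finitely many remaining blocklengths.
\end{proof}

\section{Discussion and open problems}

For a fixed noncommuting faithful qubit pair, changing the covariant
measurement improves the weighted error by at most a constant factor at
each fixed rate between the two thresholds. The largest improvement over
all weights has order $(n/\log n)^{1/6}$, and it is reached within
$O(\sqrt{\log n/n})$ of a threshold. The test that reaches it gives up a
small fraction of the phases and has a larger type-II rate on all the
others.

We have proved the upper bound on $D_n^*$ only for qubits.
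Corollary~\ref{cor:loss} suggests asking whether the order is the same in
higher dimension. The argument of Section~\ref{sec:qubit} does not answer
this, because it uses isoperimetry and harmonic measure on the Bloch
sphere.

The direct bound assumes that $\rho$ has simple spectrum, while the
converse does not. We do not know whether the cubic law is attained for
every noncommuting pair with a degenerate null state. We also have not
determined the leading constants or their dependence on the states.

\appendix
\section{Proofs of the spherical estimates}\label{app:sphere}

Part~(i) of Lemma~\ref{lem:area} is a spherical case of Talenti's
comparison argument~\cite{Talenti}. Its application to coherent-state
transforms is due to Nicola and Tilli~\cite{NT}; see \cite{Frank} and
\cite[Lemma~J.2]{HC} for the sphere.

\begin{proof}[Proof of Lemma~\ref{lem:area}]
\textbf{(i)} We may assume that $h=H(\rad U)$ is finite. Let
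$a(s)=\omega\{\Theta>s\}$. By Sard's theorem, almost every
$s\in(0,\max\Theta)$ is a regular value. At such a value, Green's formula
and the coarea formula give
\[
 \int_{\Theta=s}|\nabla\Theta|=4\pi a(s),\qquad
 \int_{\Theta=s}|\nabla\Theta|^{-1}=-4\pi a'(s).
\]
The squared length of the level curve is at most the product of these
integrals. By the isoperimetric inequality it is at least
$16\pi^2a(1-a)$. Thus the nondecreasing function $\log(1-a)$ has
derivative at least one almost everywhere on this interval. It follows
that $a(s)\le1-e^{s-h}$ for $0\le s<\max\Theta$. Hence $\max\Theta\le h$,
and
\[
 \int_Ue^{N\Theta}\,d\omega
 \le1-e^{-h}+\int_0^hNe^{Ns}(1-e^{s-h})\,ds=\frac{e^{Nh}-e^{-h}}{N+1}.
\]

\textbf{(ii)} The open $(\pi-\gamma)$-neighborhood of the antipodal set
$-U$ is disjoint from $U'$. Among sets of given area, caps have the
smallest neighborhoods~\cite{FLM}. Therefore
$\min\{\pi,\rad U+\pi-\gamma\}\le\pi-\rad U'<\pi$, which is the claim.
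\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:harm}]
Every $z'\in\partial\Omega$ lies on a circle of radius $\gamma$ that
misses $\Omega$. Thus $\Omega$ is contained in an open cap $D$ of radius
$\gamma$ or $\pi-\gamma$ with $z'\in\partial D$. In particular, $\Omega$
is regular for the Dirichlet problem~\cite{Ransford}. If $o$ is the center
of $D$, the function $\Theta_D=H(\rad D)-H(\dist(\cdot,o))$ has Laplacian
$-1$. Subtracting the harmonic extension of its values on
$\partial\Omega$ gives $\Theta$. By the maximum principle,
$0<\Theta\le\Theta_D$ on $\Omega$ for every such cap.

\textbf{(i)} The function $\log Q-N\Theta$ is subharmonic on $\Omega$,
upper semicontinuous on its closure, and at most $f$ on the boundary.

\textbf{(ii)} Take the cap $D$ belonging to the center $z'$ of the ball.
Since $c\le\Theta(z)\le\Theta_D(z)\le C\dist(z,\partial D)$, the point $z$
stays a fixed distance from $\partial D$. A stereographic coordinate
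$\zeta$ maps $D$ onto the unit disk with $\zeta(z')=1$. It is conformal,
and it is bi-Lipschitz with uniform constants. The function
\[
 \re\frac s{1+s-\zeta}
\]
is positive and harmonic on $D$ and continuous on $\overline D$. It is at
least $c$ on the part of $\overline D$ within distance $s$ of $z'$, and it
is at most $Cs$ at $z$. Integrating it against $\mathsf h_z$ gives the
claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{HC} M.~Hayashi and H.-C.~Cheng, Quantum hypothesis testing with
covariant measurements, arXiv:2611.35770 (2026).
\bibitem{HP} F.~Hiai and D.~Petz, The proper formula for relative entropy
and its asymptotics in quantum probability, \emph{Commun. Math. Phys.}
\textbf{143}, 99--114 (1991).
\bibitem{ON} T.~Ogawa and H.~Nagaoka, Strong converse and Stein's lemma in
quantum hypothesis testing, \emph{IEEE Trans. Inf. Theory} \textbf{46},
2428--2433 (2000).
\bibitem{Li} K.~Li, Second-order asymptotics for quantum hypothesis
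testing, \emph{Ann. Statist.} \textbf{42}, 171--189 (2014).
\bibitem{TH} M.~Tomamichel and M.~Hayashi, A hierarchy of information
quantities for finite block length analysis of quantum tasks, \emph{IEEE
Trans. Inf. Theory} \textbf{59}, 7693--7710 (2013).
\bibitem{Keyl} M.~Keyl, Quantum state estimation and large deviations,
\emph{Rev. Math. Phys.} \textbf{18}, 19--60 (2006).
\bibitem{KW} M.~Keyl and R.~F.~Werner, Estimating the spectrum of a
density operator, \emph{Phys. Rev. A} \textbf{64}, 052311 (2001).
\bibitem{GMPW} A.~Grootveld, A.~Maloney, J.~Pollack, and P.~Wu, The
optimal rate function in covariant quantum state tomography,
arXiv:2606.16948 (2026).
\bibitem{HF} M.~Hayashi and K.~Fang, Operational interpretation of the
reverse sandwiched R\'enyi divergences in composite quantum hypothesis
testing, arXiv:2605.02203 (2026).
\bibitem{FVK} C.~Ferrezuelo-Oteo, G.~Vazquez-Vilar, and T.~Koch, On
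universal quantum hypothesis testing, arXiv:2611.39836 (2026).
\bibitem{FH} W.~Fulton and J.~Harris, \emph{Representation Theory: A First
Course}, Springer (1991).
\bibitem{Talenti} G.~Talenti, Elliptic equations and rearrangements,
\emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) \textbf{3}, 697--718
(1976).
\bibitem{NT} F.~Nicola and P.~Tilli, The Faber--Krahn inequality for the
short-time Fourier transform, \emph{Invent. Math.} \textbf{230}, 1--30
(2022).
\bibitem{Frank} R.~L.~Frank, Sharp inequalities for coherent states and
their optimizers, arXiv:2210.14798 (2022).
\bibitem{FLM} T.~Figiel, J.~Lindenstrauss, and V.~D.~Milman, The dimension
of almost spherical sections of convex bodies, \emph{Acta Math.}
\textbf{139}, 53--94 (1977).
\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex
Plane}, Cambridge University Press (1995).
\end{thebibliography}

\end{document}
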